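# Worst Case Guarantees on the Intersection of k Matroids, Tight up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $n\ge 2$ agents with nonnegative additive utilities who must agree on a common independent set of $k$ matroids. Each agent has utility 1 for her favourite solution and at most $\alpha$ for a single item. [Gourvès *et al.*, 2013] bounded the utility that can be promised to everyone when $k=1$, and left matroid intersection open. Let $L=\max\{2,\log(kn)/\log n\}$. We prove that the best guarantee is $\Theta(L/(kn))$ when $\alpha\le c/(kn)$, and zero when $\alpha\ge 336/(kn)$. Here $c>0$ and the implied constants are absolute. If $n,k\to\infty$ and $kn\alpha\to0$, our upper and lower bounds differ by a factor of at most $5+o(1)$. The lower bound holds for the more general matroid $k$-parity constraints. It is attained by a deterministic polynomial time algorithm whose input is the agents' favourite solutions.

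## 1 Introduction

[Hill, 1987] and [Demko and Hill, 1988] asked how much of the proportional share $1/n$ survives when goods are indivisible. Their answer depends on $\alpha$, the largest value of one good. [Markakis and Psomas, 2011] made the guarantee algorithmic, and let it depend on each agent's own maximum $\alpha_i$. [Gourvès *et al.*, 2013] improved it and showed that it holds whenever the agents choose a common base of a matroid. Their article ends by proposing the same study for matroid intersection.

Intersections of $k$ matroids describe collective decisions under several constraints. They also describe private goods that are useful only in certain bundles of size $k$. Letting the agents pick items in turn guarantees about $1/(kn)$, since one pick can destroy $k$ items of every other agent. Rounding the average of the agents' optima leads to the same order. This suggests that the price of $k$ constraints is a factor $k$.

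We show that the price also depends on the number of agents. If $\alpha\le c/(kn)$ for a suitable absolute constant $c>0$, the best guarantee is

$$\Theta\left(\frac{1}{kn}\cdot\frac{\log (kn)}{\log n}\right),$$

uniformly in $n\ge2$ and $k\ge1$. Thus two agents can each be promised order $(\log k)/k$, and the gain over $1/(kn)$ is unbounded whenever $n=k^{o(1)}$. The assumption on $\alpha$ is necessary up to a constant factor, because nothing can be promised once $\alpha\ge336/(kn)$.

The lower bound is our main contribution. It holds for arbitrary matroids and weights, and each agent's bound depends only on her own $\alpha_i$. Its algorithm revokes earlier decisions. A new exchange lemma shows that giving up a small part of the current solution makes room for many items of the next agent. A barrier function then ensures that nobody gives up too much. The matching upper bound already holds for partition matroids.

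Section 2 reviews earlier work. Section 3 recalls matroids and proves the exchange lemma, and Section 4 defines the model. Section 5 contains the algorithm and both bounds. Section 6 lists what remains open.

## 2 Related work

Hill's guarantee is developed further for one matroid in [Gourvès *et al.*, 2015], and for bads in [Li *et al.*, 2023; Li *et al.*, 2026]. [Fain *et al.*, 2018] study the approximate core for public goods under matroid, matching and packing constraints.

For two matroids, fractional solutions can be rounded with little loss [Chekuri *et al.*, 2011]. [Balasubramanian *et al.*, 2026] lose only $O(\log N)$ times the maximum weight in each colour class, where $N$ is the number of elements. This yields a guarantee of $1/n-O(\alpha_i\log N)$, and they ask about three or more matroids. For $k\le2$ and sufficiently small items, these earlier results are more precise than ours.

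For general $k$, contention resolution rounds a fractional solution at the cost of a factor $O(k)$ [Chekuri *et al.*, 2014; Adamczyk *et al.*, 2026]. A scheme that handles every fractional point must lose $\Omega(k)$, because of the integrality gap [Chan and Lau, 2012]. Local search with bounded exchanges also has a ratio linear in $k$ [Lee *et al.*, 2013].

The closest precedents for our logarithmic gain concern graphs. For two agents, partition matroids and equal weights, our lower bound amounts to finding a balanced independent set in a bipartite graph of maximum degree $k$. There the order $(\log k)/k$ is known [Feige and Kogan, 2010; Axenovich *et al.*, 2021; Chakraborti, 2023]. The ratio $\log\Delta/(\Delta\log n)$ occurs in [Alon, 1996; Johansson, 1996] for graphs of degree $\Delta$ whose neighbourhoods are $n$-colourable, and it suggested the form of our answer. Those arguments use a fixed graph of pairwise conflicts, which general matroids do not provide. For hypergraph matchings, giving every agent a single item is the rainbow matching problem; see [Bowtell *et al.*, 2025].

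We borrow three ideas: the partition exchange of [Greene and Magnanti, 1975], the counting argument of [Kővári *et al.*, 1954], and a scalar form of the barrier method of [Batson *et al.*, 2012]. The upper bound combines two standard objects, affine planes and random expanders.

## 3 Matroids

We follow [Schrijver, 2003]. A matroid $\mathcal M=(X,\mathcal F)$ has a finite set $X$ of *points* and a nonempty family $\mathcal F$ of *independent* sets. The family is closed under taking subsets. It also has the augmentation property: an independent set can be extended by some point of any larger independent set.

The rank function $\mathrm{rk}$ is submodular. For $F\in\mathcal F$, the *contraction* $\mathcal M/F$ is the matroid on $X\setminus F$ in which $Y$ is independent iff $Y\cup F\in\mathcal F$. Independence is assumed to be testable in polynomial time. Logarithms are in base 2, and $e$ is Euler's number.

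We use the matroid partition theorem [Edmonds and Fulkerson, 1965]. Take $m$ matroids on a set $A$, with rank functions $\mathrm{rk}_j$. Then $A$ can be partitioned into sets $A_j$ independent in the $j$-th matroid iff $\sum_j \mathrm{rk}_j(Y)\ge|Y|$ for all $Y\subseteq A$. Such a partition can be found in polynomial time. The following consequence is a form of the Greene–Magnanti theorem.

**Lemma 1** *Let $A$ and $Z$ be disjoint independent sets, and let $Z_1,\dots,Z_m$ partition $Z$, with empty parts allowed. One can find in polynomial time a partition $A_1,\dots,A_m$ of $A$ such that every $(Z\setminus Z_j)\cup A_j$ is independent.*

**Proof.** For $Y\subseteq A$, repeated use of submodularity gives
$$\sum_j \mathrm{rk}\big(Y\cup(Z\setminus Z_j)\big)\ge(m-1)\,\mathrm{rk}(Y\cup Z)+\mathrm{rk}(Y)\ge (m-1)|Z|+|Y|.$$
Since $\sum_j|Z\setminus Z_j|=(m-1)|Z|$, the partition theorem applies to the matroids $\mathcal M/(Z\setminus Z_j)$ restricted to $A$. □

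The next lemma says that deleting a few parts frees many prescribed groups of points in their entirety.

**Lemma 2** *Let $1\le b\le d<m$ be integers. Let $F,A,Z_1,\dots,Z_m$ be pairwise disjoint sets such that $F\cup A$ and $F\cup Z_1\cup\dots\cup Z_m$ are independent. Let $\mathcal Y$ be a family of $b$-subsets of $A$. One can find in polynomial time a set $J\subseteq[m]$ of size $d$ and a set $A'\subseteq A$ such that*
$$F\cup A'\cup\bigcup_{j\notin J}Z_j\quad\text{is independent} \tag{1}$$
*and $A'$ contains at least $(d/(em))^b\,|\mathcal Y|$ members of $\mathcal Y$.*

**Proof.** Put $g=m-d\ge1$. For an integer $x$, let $\phi(x)=\binom xg$ if $x\ge g$, and $\phi(x)=0$ otherwise. This function is convex on the integers and satisfies
$$x\,\phi(x-1)=(x-g)\,\phi(x). \tag{2}$$
Starting from $J=A'=\emptyset$, we enlarge $J$ one index at a time and preserve (1). With $r=m-|J|$, define
$$\Psi=\sum_{Y\in\mathcal Y}\frac{\phi(r-|Y\setminus A'|)}{\phi(r)}.$$

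Suppose that $r>g$. Apply Lemma 1 in $\mathcal M/(F\cup A')$ to the set $A\setminus A'$ and the $r$ parts $Z_j$, $j\notin J$. For each such $j$, adding $j$ to $J$ and $A_j$ to $A'$ preserves (1).

Fix $Y\in\mathcal Y$, and write $y=|Y\setminus A'|$, $y_j=|Y\cap A_j|$ and $x=r-y$. We have $\sum_jy_j=y$, so convexity and (2) give
$$\begin{aligned}\sum_{j\notin J}\phi(x-1+y_j)&\ge r\phi(x-1)+y\big(\phi(x)-\phi(x-1)\big)\\&=x\phi(x-1)+y\phi(x)=(r-g)\phi(x).\end{aligned}$$
Divide by $r\phi(r-1)=(r-g)\phi(r)$. The new term of $Y$ in $\Psi$, averaged over the choices of $j$, is then at least its old term. Hence some $j$ does not decrease $\Psi$, and we choose it.

When $r=g$, the value of $\Psi$ is the number of members of $\mathcal Y$ contained in $A'$. Its initial value is $|\mathcal Y|\binom db/\binom mb$. We conclude with $\binom db\ge(d/b)^b$ and $\binom mb\le(em/b)^b$. □

## 4 The model

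The points of a matroid $\mathcal M$ are partitioned into nonempty *items* of at most $k$ points each. For a set $S$ of items, $\overline S$ denotes their union. We call $S$ *feasible* if $\overline S$ is independent. This is a matroid $k$-parity constraint.

To express the intersection of $k$ matroids, take their direct sum and group the $k$ copies of each element into an item. Matchings in a hypergraph with edges of size at most $k$ are another special case.

Each agent $i\in[n]$ has a nonnegative additive utility $u_i$ on the items, scaled so that her best feasible set has utility 1. Let $\alpha_i$ be her largest utility for a feasible singleton. For $\alpha>0$, the *worst case guarantee* is
$$t(n,k,\alpha)=\inf\ \max_{S\text{ feasible}}\ \min_{i\in[n]}u_i(S),$$
where the infimum is over all instances with $\max_i\alpha_i\le\alpha$. Our upper bounds use only intersections of $k$ partition matroids. So all our estimates of $t$ remain valid if the infimum is restricted to intersections of $k$ matroids.

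**Example 1** *Arrange $k^2$ goods in a square. The items are the rows and the columns, and chosen items must not share a good. Agent 1 values each row at $1/k$, and agent 2 values each column at $1/k$. All other utilities are zero. Every row meets every column, so $t(2,k,1/k)=0$.*

Optimizing even one utility is NP-hard for $k\ge3$. Our algorithm therefore receives from each agent a *list* $B_i$, which is a feasible set sorted by nonincreasing $u_i$. Its guarantee is relative to $u_i(B_i)$, and it uses no other information on the utilities.

## 5 Technical results

**Definition 1** *For $n\ge2$ and $k\ge1$, let $L=\max\{2,\ \log(kn)/\log n\}$.*

### 5.1 Exchanges with costs

We first extend Lemma 2 to items that are not equally cheap to delete. An item of *level* $h$ costs $2^h$.

**Lemma 3** *Let $m,N,R$ be positive integers and let $\delta\in(0,1]$. Let $W$ and $B$ be disjoint feasible sets with $|W|\le m$ and $|B|=N$. Give each $w\in W$ an integer level $h(w)\ge1$. Put*
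$$\mu=\frac{km}N,\qquad \Lambda=\frac kN\sum_{w\in W}h(w),$$
*and assume that*
$$\frac kN\sum_{w\in W}2^{h(w)}\le\frac{\delta m}{8R}. \tag{3}$$
*One can find in polynomial time $D\subseteq W$ and $S\subseteq B$ such that $(W\setminus D)\cup S$ is feasible,*
$$\sum_{w\in D}2^{h(w)}\le2\delta m,\qquad\text{and}\qquad |S|\ge\frac N{4R}\,\delta^{\lfloor(1+1/R)\mu\rfloor}\,2^{-48R\Lambda}.$$

**Proof.** If $W=\emptyset$, take $S=B$. Otherwise let $H$ be the largest level. Write $W_h$ for the set of items of level $h$, and define $W_{>h}$ and $W_{\le h}$ accordingly.

*Step 1: the points blocked by each level.* We construct sets $\overline B=Q_H\supseteq\dots\supseteq Q_0$ such that every $Q_h\cup\overline{W_{>h}}$ is independent. Given $Q_h$, both $Q_h$ and $\overline{W_h}$ are independent in $\mathcal M/\overline{W_{>h}}$. Augment $\overline{W_h}$ in this matroid with as many points of $Q_h$ as possible, and let $Q_{h-1}$ be the set of added points. Then $A_h=Q_h\setminus Q_{h-1}$ satisfies $|A_h|\le k|W_h|$.

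*Step 2: a popular type.* The *type* of an item $v\in B$ is the vector $(b_h)_{h=1}^H$, where $b_h=|v\cap A_h|$. Call $v$ *good* if
$$\sum_hb_h\le(1+1/R)\mu,\qquad\sum_hh\,b_h\le8R\Lambda,\qquad\sum_h2^hb_h\le\delta m. \tag{4}$$
The averages over $B$ of these three sums are at most $\mu$, $\Lambda$ and $\delta m/(8R)$. By Markov's inequality, the fraction of good items is at least
$$1-\frac R{R+1}-\frac1{8R}-\frac1{8R}\ge\frac1{4R}.$$
A type with $\sum_hhb_h=j\ge1$ encodes a partition of the integer $j$, and there are at most $2^{j-1}$ such partitions. So the good items have at most $2^{8R\Lambda}$ types. Let $(b_h)$ be the most frequent one, and let $S$ initially consist of the items of this type. Then $|S|\ge 2^{-8R\Lambda}N/(4R)$.

*Step 3: freeing the points.* Start with $Q=Q_0$ and $D=\emptyset$, and perform phases $h=1,\dots,H$. We maintain the following properties after phase $h$:

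- $Q\subseteq Q_h$ and $D\subseteq W_{\le h}$;
- $Q\cup\overline{W\setminus D}$ is independent;
- $v\cap Q_h\subseteq Q$ for every $v\in S$.

They hold for $h=0$. If $b_h=0$, phase $h$ does nothing. Otherwise put
$$d_h=\max\{b_h,\lfloor\delta m4^{-h}\rfloor\}.$$
By (4) we have $d_h<m$. Since $b_h\ge1$, we also have $d_h\ge\delta m4^{-h}/2$. Apply Lemma 2 with $b=b_h$, $d=d_h$ and
$$F=Q\cup\overline{W_{>h}},\qquad A=A_h,\qquad\mathcal Y=\{v\cap A_h:v\in S\}.$$
The parts $Z_j$ are the items of $W_{\le h}\setminus D$, completed by empty sets to $m$ parts. The set $F\cup A$ is independent because it lies in $Q_h\cup\overline{W_{>h}}$. The set $F\cup\bigcup_jZ_j$ is independent by the second property.

Add $A'$ to $Q$, add the items indexed by $J$ to $D$, and keep in $S$ only the items $v$ with $v\cap A_h\subseteq A'$. The three properties now hold for $h$. The fraction of $S$ that is kept is at least
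$$\big(\delta4^{-h}/(2e)\big)^{b_h}\ge\delta^{b_h}2^{-5hb_h}.$$

After phase $H$ we have $\overline S\subseteq Q$, so $(W\setminus D)\cup S$ is feasible. Multiplying the fractions and using (4) gives the bound on $|S|$, since $\sum_hb_h$ is an integer. Phase $h$ deletes at most $d_h$ items, all of level at most $h$. The total cost is therefore at most $\sum_h2^hb_h+\delta m\sum_{h\ge1}2^{-h}\le2\delta m$. □

### 5.2 The algorithm

Informally, suppose that each agent holds a fraction $\lambda/(kn)$ of her list. Then $\mu$ is about $\lambda$. Each of the $n$ agents can afford to delete a fraction $\delta\approx1/n$ of the solution, which frees roughly a fraction $n^{-\lambda}$ of her list. This is enough as long as $n^\lambda$ stays below $kn$.

Fix $\varepsilon\in(0,1)$ and $\lambda>0$. Define
$$R=\lceil5/\varepsilon\rceil,\qquad C=R\,(2\log(80R)+4),\qquad K=2^{4R+48RC},$$
which depend only on $\varepsilon$, and
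$$P=\Big\lceil\Big(1+\frac1R\Big)\frac{kn}\lambda\Big\rceil,\qquad s_\tau=2^\tau\Big\lceil\frac{640R^3kn}P\Big\rceil,\qquad\eta_j=\frac{2^{-j}}{4Rn}.$$

We make the lists disjoint by giving every agent her own parallel copy of each point that she uses. A feasible set of copies projects to a feasible set of original items. We also extend the lists as needed with dummy items, each being one new point that can be added to any independent set.

The algorithm runs in *stages* $\tau=0,1,\dots$. A stage has $R$ *rounds*, and in a round every agent has one *turn*. An item given to agent $i$ in stage $\sigma$ carries the label $(i,\sigma)$. Each label has a *credit* $z_{i,\sigma}$, which pays for deletions.

During stage $\tau$, an item $w$ with label $(i,\sigma)$ has price and level
$$p(w)=\frac2{s_\sigma}\left(\frac1{z_{i,\sigma}}+\frac{z_{i,\sigma}^{-2}}{\eta_{\tau-\sigma}\sum_{i'=1}^nz_{i',\sigma}^{-2}}\right),\qquad h(w)=\lceil\log(2a\,p(w))\rceil. \tag{5}$$
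Here $a$ is the number of items given to each agent up to the end of the current round, including those since deleted.

**Algorithm 1** THIN

**Require:** $\mathcal M$, lists $B_1,\dots,B_n$, $\varepsilon$, $\lambda$

```
 1  W ← ∅,  a ← 0,  τ ← 0
 2  while a < the length of the longest original list do
 3      z(i,τ) ← 1/2 for every agent i
 4      repeat R times
 5          a ← a + s_τ
 6          for every agent i* do
 7              add η_(τ−σ) to z(i,σ), for all i and all σ ≤ τ
 8              compute the levels of the items of W by (5)
 9              B ← the first aP items of the list of i* that are not in W
10              get D and S from Lemma 3, with m = na and δ = 1/n
11              for each w in D, with label (i,σ), subtract 1/s_σ from z(i,σ)
12              remove D from W
13              add s_τ items of S to W, with label (i*,τ)
14      τ ← τ + 1
15  return W without its dummy items
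```

A deleted item may be chosen again, and it then receives the current label.

**Theorem 1** *Let $\varepsilon\in(0,1)$, $n\ge2$, $k\ge1$, and let $\lambda>0$ satisfy*
$$K^\lambda\,n^{\lfloor\lambda\rfloor}\le kn. \tag{6}$$
*Then THIN returns a feasible set $W$. For every $i$ and every $\ell\le|B_i|$, this set contains at least*
$$(1-\varepsilon)\frac{\lambda\ell}{kn}-K(\lambda+1)$$
*of the first $\ell$ items of $B_i$. Consequently,*
$$u_i(W)\ge(1-\varepsilon)\frac\lambda{kn}\,u_i(B_i)-K(\lambda+1)\,\alpha_i\qquad\text{for all } i. \tag{7}$$
*For fixed $\varepsilon$ and rational $\lambda$, the running time is polynomial in the input size, $k$ and $1/\lambda$.*

**Proof.** We show by induction that every turn can be carried out, and that between turns $W$ is feasible and
$$z_{i,\sigma}>0\ \text{ for all } i,\qquad\sum_i\frac1{z_{i,\sigma}}\le2n, \tag{8}$$
for every stage $\sigma$ that has begun. Line 3 initializes (8). The total credit that a label ever receives is at most
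$$\frac12+\sum_{j\ge0}Rn\,\eta_j=1. \tag{9}$$

Consider a turn of stage $\tau$. We have $a\ge s_\tau$ and $|W|\le na=m$. With $N=aP$,
$$\mu=\frac{kn}P\le\frac\lambda{1+1/R},\qquad\delta m=a.$$

*Lemma 3 applies.* Credits are at most 1 by (9), so $p(w)\ge2/a$ and all levels are positive. Moreover,
$$2a\,p(w)\le2^{h(w)}<4a\,p(w). \tag{10}$$
Let $W^j$ be the set of items of $W$ labelled with stage $\tau-j$. It contains at most $Rs_{\tau-j}$ items of each agent. Line 7 preserves (8), so (5) gives
$$\sum_{w\in W^j}p(w)\le2R\,(2n+1/\eta_j)\le10R^2n2^j.$$
Hence
$$|W^j|\le Rm2^{-j},\qquad\sum_{w\in W^j}2^{h(w)}\le40R^2m2^j. \tag{11}$$
Summing over $0\le j\le\tau$, we obtain
$$\frac kN\sum_{w\in W}2^{h(w)}\le80R^2\mu2^\tau\le\frac{s_\tau}{8R}\le\frac a{8R},$$
which is (3).

*The set $S$ is large enough.* For every $x>0$ we have $h\le\log x+2^h/x$. Apply this on $W^j$ with $x=40R\cdot4^j$. By (11),
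$$\sum_{w\in W}h(w)\le\sum_{j\ge0}Rm2^{-j}\big(\log(80R)+2j\big)=Cm.$$
Thus $\Lambda\le C\mu\le C\lambda$. We also have $N\ge s_\tau kn/\lambda$ and $4R\lambda\le2^{4R\lambda}$. Lemma 3 and (6) give
$$|S|\ge\frac{s_\tau\,kn}{4R\lambda\;n^{\lfloor\lambda\rfloor}\,2^{48RC\lambda}}\ge\frac{s_\tau\,kn}{K^\lambda n^{\lfloor\lambda\rfloor}}\ge s_\tau.$$
So line 13 can be executed, and $W$ stays feasible.

*The credits still satisfy (8).* Lemma 3 and (10) imply $\sum_{w\in D}p(w)\le1$. Fix $\sigma\le\tau$ and write $\eta=\eta_{\tau-\sigma}$. Let $z_i$ be the credit of $(i,\sigma)$ after line 7, and let $y_i$ be the amount subtracted from it in line 11. The two terms of (5) yield
$$y_i\le\frac{z_i}2\ \text{ for all } i,\qquad\sum_i\frac{2y_i}{z_i^2}\le\eta\sum_i\frac1{z_i^2}.$$
The new credits are therefore positive, and
$$\sum_i\frac1{z_i-y_i}\le\sum_i\Big(\frac1{z_i}+\frac{2y_i}{z_i^2}\Big)\le\sum_i\Big(\frac1{z_i}+\frac\eta{z_i^2}\Big)\le\sum_i\frac1{z_i-\eta}\le2n.$$
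The last inequality is (8) before the turn. This completes the induction.

*Counting the surviving items.* Since credits stay positive, (9) shows that fewer than $s_\sigma$ deletions are ever charged to the label $(i,\sigma)$.

Fix $i$ and $1\le\ell\le|B_i|$, and put $x=\ell/(P+1)$. Consider the first round in which $a>x$. Let $\tau$ be its stage, and let $a_0$ be the value of $a$ before this round. Then
$$x-s_\tau<a_0\le x,\qquad a_0\ge R(s_\tau-s_0).$$
It follows that $s_\tau\le x/R+s_0$.

In line 9, the set $B$ lies within the first $a(P+1)$ positions of the list. Hence the first $a_0$ picks of agent $i$ all lie within her first $\ell$ positions. Fewer than $\sum_{\sigma\le\tau}s_\sigma<2s_\tau$ of these picks are ever deleted. The others are distinct items of the final solution, and their number is at least
$$x-3s_\tau\ge(1-3/R)\,x-3s_0.$$

By (6), $kn/\lambda\ge K^\lambda/\lambda\ge4R$, so $P+1\le(1+2/R)kn/\lambda$. Also $3s_0\le3(640R^3\lambda+1)\le K(\lambda+1)$. The claimed count follows, because $(1-3/R)/(1+2/R)\ge1-5/R\ge1-\varepsilon$.

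To obtain (7), let $x_1\ge\dots\ge x_{|B_i|}$ be the utilities along $B_i$, and put $x_{|B_i|+1}=0$. Multiply the count for $\ell$ by $x_\ell-x_{\ell+1}$, sum over $\ell$, and use $x_1\le\alpha_i$.

Finally, $a$ never exceeds $2\max_i|B_i|+Rs_0$, and $\lambda\le\log(kn)$ by (6). The number of turns and the lengths of the extended lists are thus polynomial. In stage $\tau$ all credits are multiples of $1/(4Rns_\tau)$, so all numbers have polynomial size. □

### 5.3 Tightness

**Theorem 2** *Let $n\ge2$, $k\ge1$ and $\alpha>0$. The following bounds hold, even for intersections of $k$ partition matroids.*

1. *$t(n,k,\alpha)\le68L/(kn)$.*
2. *$t(n,k,\alpha)\le(2+o(1))\lceil2L\rceil/(kn)$ as $n,k\to\infty$, uniformly in $\alpha$.*
3. *$t(n,k,\alpha)=0$ if $\alpha\ge336/(kn)$.*

**Proof.** *The instances.* Take a prime $q$ and positive integers $d,G,r,j$ such that
$$dq\le k,\qquad2\le r\le q,\qquad rj\le n.$$
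Take $dG$ disjoint copies of the affine plane $\mathbb F_q^2$, indexed by $(\ell,g)\in[d]\times[G]$. Put $N=Gq$. For each $\ell\in[d]$, choose a bijection $v\mapsto(g_\ell(v),b_\ell(v))$ from $[N]$ to $[G]\times\mathbb F_q$. The *planes of* $v$ are the $d$ planes $(\ell,g_\ell(v))$.

For a slope $\gamma\in\mathbb F_q$, let the edge $E(\gamma,v)$ be the union, over $\ell\in[d]$, of the line $y=\gamma x+b_\ell(v)$ in the plane $(\ell,g_\ell(v))$. Fix $r$ distinct slopes and assign one to each agent, so that every slope has at least $j$ agents. An agent with slope $\gamma$ owns a copy of each edge $E(\gamma,v)$, $v\in[N]$. She values her own copies at $1/N$ and all others at zero.

The feasible sets are the matchings. Every edge has exactly one vertex for each pair $(\ell,x)$, so the matchings are the common independent sets of $dq\le k$ partition matroids. The $N$ edges of one agent are pairwise disjoint. Hence her optimum is 1, and $\alpha_i=1/(Gq)$.

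Lines of different slopes in one plane intersect. In a matching, each plane is therefore used by at most one slope. In particular, *some slope uses at most $dG/r$ planes*.

*The choice of the bijections.* Suppose that $A>0$ satisfies
$$eqr\,(er)^{d/A}<A\,r^d. \tag{12}$$
We claim that, for some choice of bijections, every set $U$ of at most $dG/r$ planes contains all the planes of fewer than $AG/r$ indices $v$.

Let $f=\lceil AG/r\rceil$. We may assume $f\le N$, as otherwise there is nothing to prove. Choose the bijections independently and uniformly at random. If $U$ has $n_\ell$ planes with first index $\ell$, it contains all the planes of $f$ given indices with probability at most
$$\prod_\ell(n_\ell/G)^f\le r^{-df},$$
by the inequality of arithmetic and geometric means. There are at most $(eN/f)^f\le(eqr/A)^f$ sets of $f$ indices. There are at most $(er)^{dG/r}\le(er)^{df/A}$ sets $U$. The product of these three bounds is less than 1 by (12), which proves the claim.

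With these bijections, every matching has a slope with fewer than $AG/r$ edges. So some agent gets fewer than $AG/(rj)$ of her edges.

*The parameters.* Let $d=\lceil2L\rceil$, so that $4\le d\le5L/2$. Assume for now that $k\ge5d$. Let $q$ be the largest prime not exceeding $k/d$. Then $q\ge5$, and $q>k/(2d)$ by Bertrand's postulate. Put $j=\lceil n/q\rceil$ and $r=\lfloor n/j\rfloor\le q$.

If $n\le q$, then $r=n$ and $qr\le kn\le r^{d/2}$. If $n>q$, then $j<2n/q$. In that case $r\ge(q-1)/2\ge\max\{2,q/3\}$, and $qr\le3r^2\le3r^{d/2}$. In both cases, (12) follows from
$$3e\,(er)^{d/A}<A\,r^{d/2}. \tag{13}$$
Since $n<(r+1)j$, inequality (13) implies that in every matching some agent has
$$\text{fewer than }\ \frac{A(1+1/r)\,G}n\ \text{ edges, and utility below }\ \frac{A(1+1/r)}{qn}. \tag{14}$$

*Part 1.* Inequality (13) holds for $A=9$, because $3e<9$ and $(er)^{1/9}\le r^{1/2}$. Take $G$ large enough that $1/(Gq)\le\alpha$. By (14),
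$$t(n,k,\alpha)\le\frac{13.5}{qn}\le\frac{27d}{kn}\le\frac{68L}{kn}.$$
If instead $k<5d$, the allocation of many identical private goods gives $t(n,k,\alpha)\le1/n<5d/(kn)$, which suffices.

*Part 2.* Let $n,k\to\infty$. Since $d=O(\log k)$, the prime number theorem gives $q=(1-o(1))k/d$. Also $r\ge\min\{n,q/3\}\to\infty$. For any fixed $A>2$, we eventually have $(er)^{1/A}\le r^{1/2}/2$. Then (13) holds, because $3e\,2^{-d}<1$. Apply (14) with $G$ large.

*Part 3.* We distinguish three cases.

Case 1: $k<30$. With $n-1$ identical private goods, some agent gets nothing, and $\alpha_i=1/(n-1)\le60/(kn)$.

Case 2: $k\ge30$ and $n\le k/2$. Use the instance with $d=j=1$, $r=n$, $G=n-1$, and a prime $q\in(k/2,k]$. Some slope uses no plane, and $\alpha_i\le4/(kn)$.

Case 3: $k\ge30$ and $n>k/2$. Then $L\le3$, so $d=\lceil 2L\rceil\le6$ and $k\ge5d$. Take $A=9$ and $G=\lfloor n/14\rfloor\ge n/28$. By (14), some agent gets fewer than $13.5G/n<1$ edges. Here $\alpha_i=1/(Gq)\le28\cdot12/(kn)=336/(kn)$. □

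The two theorems combine into the result announced in the introduction.

**Theorem 3** *There is an absolute constant $c>0$ such that, for all $n\ge2$ and $k\ge1$, every instance has a feasible set $W$ with $u_i(W)\ge cL/(kn)$ for every agent $i$ satisfying $\alpha_i\le c/(kn)$. Given the agents' optimal solutions, such a set can be found in deterministic polynomial time. In particular,*
$$\frac{cL}{kn}\le t(n,k,\alpha)\le\frac{68L}{kn}\qquad\text{for }0<\alpha\le\frac c{kn}.$$
*Moreover, if $n,k\to\infty$ and $kn\alpha\to0$, then*
$$(1-o(1))\frac L{kn}\le t(n,k,\alpha)\le(5+o(1))\frac L{kn}.$$

**Proof.** The upper bounds follow from Theorem 2 and $2\lceil2L\rceil\le5L$. For the lower bounds, run THIN on optimal lists. The value
$$\lambda_0=\frac{\log(kn)}{\log(Kn)}$$
satisfies (6), and so does every smaller positive value.

First take $\varepsilon=1/2$ and a rational $\lambda\in[\lambda_0/2,\lambda_0]$. Since $\log(Kn)\le\log(2K)\log n$, we have $\lambda\ge L/(4\log(2K))$. In particular, $\lambda$ is bounded below by an absolute positive constant. For $c$ small enough, $\alpha_i\le c/(kn)$ therefore implies $K(\lambda+1)\alpha_i\le\lambda/(4kn)$. Then (7) gives $u_i(W)\ge\lambda/(4kn)\ge cL/(kn)$.

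For the last statement, fix $\varepsilon\in(0,1/2]$ and let $n$ and $k$ be large. If $k\ge n$, take $\lambda=\lambda_0\ge(1-\varepsilon)L$. If $k<n$, then $L=2$, and $\lambda=2-\varepsilon$ satisfies (6) as soon as $k\ge K^2$. In both cases $\lambda\ge1$, so $K(\lambda+1)\alpha=o(\lambda/(kn))$. Apply (7) and let $\varepsilon$ tend to 0. □

## 6 Discussion

Theorems 2 and 3 give the order of the worst case guarantee for all $n$, $k$ and $\alpha$, except when $c<kn\alpha<336$. Within this window the guarantee falls from order $L/(kn)$ to zero. When $n=k^{o(1)}$, it thus passes from the value of an unbounded number of largest items to nothing, while $\alpha$ changes by only a constant factor.

The existence statements extend to utilities that are maxima of nonnegative additive functions, and hence to normalized monotone submodular utilities. It suffices to use, for each agent, an additive function that attains her optimum.

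The leading constant remains open. We have not optimized $K$, which is very large, so the advantage of THIN over picking in turn is asymptotic. For two agents, the constant is closely tied to the extremal problem for balanced independent sets in bipartite graphs. It would also be interesting to determine the guarantee for unequal entitlements, and to decide whether the logarithmic gain persists for subadditive utilities.
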